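# A Short Proof of Efficient Enumeration of Expressions from Input/Output Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a signature and a monotone weight function which grows strictly from subterm to term and is computable in constant time per symbol. Bārzdiņš, Bārzdiņš, Apsītis and Sarkans showed how a RAM can list all terms of weight at most $l$ which satisfy an input/output example in a finite partial algebra $\mathcal K$. Their setup time is $O(|\mathcal K|\log l)$, and a term $t$ costs $O(|t|\log l)$. We give a short self-contained proof of this theorem. Every term after the first is obtained from an earlier one by replacing a single subterm, and one bottom-up formula finds the cheapest replacement. The same argument lowers the cost of a term to $O(|t|)$.

## 1 Introduction

A few input/output examples are usually explained by very many expressions, and an even larger number fail to explain them. A synthesis procedure should list the simple explanations without spending time on the failures. After earlier work on terms of limited depth [3], Bārzdiņš, Bārzdiņš, Apsītis and Sarkans [2] achieved this for general monotone measures of simplicity, called weights.

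Their proof first computes minimal weights in a graph of the algebra. It then passes from each term to a succeeding one. For this it finds the maximal admissible weight of every subterm by binary search, marks the rightmost subterm which can be changed, and resets subterms to the right of it. This last part is delicate (see Section 5).

Another route is offered by the lazy $k$-best algorithm of Huang and Chiang [8], extended to cyclic inputs in [4]. It keeps a priority queue and a record of the terms found so far for every domain element, and these structures call each other recursively. Its correctness on cyclic inputs needs care. Matricon, Fijalkow and Lagarde [11] prove a version for additive weights by means of three invariants, and show that a natural reordering of the operations fails.

The proof given here needs no binary search, no marking and resetting, and no recursion between queues. After the setup it uses one stack and one formula. Under the assumptions of [2], recalled in Section 2, it gives the same setup time and removes the factor $\log l$ from the time per term.

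The ingredients have known sources. The setup is Knuth's generalization of Dijkstra's algorithm [9], with Dial's buckets [5] for small $l$. Its sorted lists are the dotted paths of [2]. Giving every solution a unique predecessor is the idea of Lawler's partition [10] and of reverse search [1]. Exchanging one choice for the next best one is used for acyclic AND/OR structures in [7], and related methods for join queries are developed in [12]. Eppstein and Kurz [6] compute second-best solutions bottom-up and update them along a path, for sums of weights on graphs of bounded treewidth.

What we add is the observation that a term can itself serve as a tournament tree for its own replacements. This requires only monotonicity of the weights, and the path to the winning replacement is never longer than the new term.

## 2 Definitions and notations

We use the setting of [2]. The signature $\Sigma$ is a fixed finite set of functional symbols. A *$\Sigma$-algebra* $\mathcal K$ is a finite set of *equalities*

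$$f(d_1,\dots,d_n)=d,\qquad f\in\Sigma,$$

with pairwise different left sides. The natural numbers $d_i,d$ which occur in them form the domain $\mathcal D$, and $|\mathcal K|$ is the number of equalities.

Terms are built from $\Sigma$ and variables $x_1,x_2,\dots$. The *size* $|t|$ of a term is its number of symbol occurrences. Its *weight* is given by

$$w(x_j)=0,\qquad w(f(r_1,\dots,r_n))=\tilde f(w(r_1),\dots,w(r_n)).$$

The functions $\tilde f:\mathbb N^n\to\mathbb N$ are fixed, are computable in constant time, and satisfy two axioms.

**A1.** The value of $\tilde f$ is greater than each of its arguments.

**A2.** The function $\tilde f$ is nondecreasing in each argument.

An *input/output example* is a pair $E=(\langle a_1,\dots,a_k\rangle,b)$, where $a_1,\dots,a_k,b\in\mathcal D$ and the $a_j$ are distinct. Thus $k=O(|\mathcal K|)$. A term in $x_1,\dots,x_k$ *satisfies* $E$ if the equalities of $\mathcal K$ evaluate it to $b$ when $x_j=a_j$ for all $j$. A term is *light* if its weight is at most $l$. The set of light terms satisfying $E$ is denoted by $A^E_{\mathcal K,l}$. It is finite, since A1 bounds the depth of a light term by $l$.

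Algorithms run on a unit-cost RAM, and domain elements may be used as table indices. An enumeration has *setup time* $T$ and *step times* $T_i$ if the first object is printed within time $T+T_1$, and the $i$th within time $T_i$ after its predecessor. We write $\log l$ for $\log_2(l+1)$.

## 3 Synthesis from one example

The following statement is Theorem 1 of [2], with the step time $O(|t_i|\log l)$ improved to $O(|t_i|)$.

**Theorem 1.** *Fix $\Sigma$ and $w$ as in Section 2. Given $\mathcal K$, an example $E$ and $l>0$, one can print every term of $A^E_{\mathcal K,l}$ exactly once, with setup time $O(|\mathcal K|\log l)$ and step time $O(|t_i|)$ for the $i$th printed term $t_i$. If $l\le|\mathcal K|$, the setup time is $O(|\mathcal K|)$.*

*Proof.* Regard each $x_j$ as a constant of weight $0$ and add the equality $x_j=a_j$. There are still $O(|\mathcal K|)$ equalities. From now on we consider only terms which have a value. We view such a term as a tree in which every node is labelled by the unique equality that evaluates it. The task is to list the light terms of value $b$.

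### 3.1 Construction of sorted lists

For each $d\in\mathcal D$ we build a list $L_d$, initially empty, of equalities with right side $d$. An equality $e$ of the form $f(d_1,\dots,d_n)=d$ becomes *ready* as soon as $L_{d_1},\dots,L_{d_n}$ are all nonempty; for $n=0$ it is ready at the start. If $e_1,\dots,e_n$ are the first members of these lists, we define the *basic term* of $e$ and its weight by

$$B(e)=f(B(e_1),\dots,B(e_n)),\qquad \mu(e)=\tilde f(\mu(e_1),\dots,\mu(e_n)).$$

Only $\mu(e)$ is stored. The term $B(e)$ can be written from the lists in time $O(|B(e)|)$ whenever it is needed.

The construction uses a priority queue. When $e$ becomes ready, insert it with key $\mu(e)$, provided that $\mu(e)\le l$. While the queue is nonempty, remove an equality of least key and append it to the list of its right side.

**Lemma 2.** *The construction takes time $O(|\mathcal K|\log l)$, and $O(|\mathcal K|)$ if $l\le|\mathcal K|$. Each list is sorted by nondecreasing $\mu$, and every equality occurring in a light term is listed.*

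*Proof.* An equality made ready by the removal of $e$ has a key greater than $\mu(e)$, by A1. So keys are removed in nondecreasing order, and the lists are sorted.

Subterms of light terms are light, by A1. It therefore suffices to show, by induction on a light term $t=f(r_1,\dots,r_n)$, that its root equality $e$ is listed and $\mu(e)\le w(t)$. By induction and sortedness, the list for the value of $r_i$ is nonempty, and its first member $e_i$ has $\mu(e_i)\le w(r_i)$. Hence $e$ becomes ready, and A2 gives $\mu(e)\le w(t)\le l$. So $e$ enters the queue and is listed.

To detect readiness, keep for each equality the number of its arguments whose lists are empty. When $L_d$ gets its first member, visit the occurrences of $d$ as an argument. This takes time $O(|\mathcal K|)$ in total.

Each equality enters the queue at most once. If $l\le|\mathcal K|$, let the queue be an array of $l+1$ buckets, scanned once from left to right in total time $O(|\mathcal K|)$. Otherwise use a binary heap, for which the total time is $O(|\mathcal K|\log|\mathcal K|)=O(|\mathcal K|\log l)$. □

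If $L_b$ is empty, there is nothing to print. Otherwise let $t_1$ be the basic term of the first member of $L_b$. It is light and has value $b$.

### 3.2 Term output

Order the nodes of a light term as in prefix notation. The *rank* of a node is the position of its equality in its list, counted from $0$. By the definition of $B$, the subterm at a node labelled $e$ equals $B(e)$ exactly when all nodes strictly below it have rank $0$. In particular, $t_1$ is the only light term of value $b$ whose ranks are all $0$.

A node $u$ of a light term $t$ is *active* if

- all nodes after $u$ have rank $0$, and
- the equality $e$ at $u$ has a successor $e^+$ in its list.

The subterm at an active node is thus $B(e)$. Replacing it by $B(e^+)$ gives a term $t^u$ of the same value, which we call a *variant* of $t$. Since $\mu(e)\le\mu(e^+)$, axiom A2 gives $w(t)\le w(t^u)$.

**Lemma 3.** *The term $t_1$ is not a variant. Every other light term $t'$ of value $b$ equals $t^u$ for exactly one pair consisting of a light term $t$ and an active node $u$. This $t$ has value $b$ and a smaller sum of ranks than $t'$.*

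*Proof.* In $t^u$, the node $u$ is the last node of positive rank. So $t_1$ is not a variant, and for $t'\ne t_1$ the position $u$ is forced. The subterm of $t'$ at this position is $B(e^+)$ for some $e$, and $t$ must be the result of replacing it by $B(e)$. Conversely, this $t$ is light by A2, the node $u$ is active in it, and $t^u=t'$. Its sum of ranks is smaller by one. □

It remains to produce the light variants of a term without paying separately for the others. A *table* for $t$ consists of the tree $t$, the weights of its subterms, a set of *pending* nodes, and a number $c_v$ at each node $v$. Initially the pending nodes are all the active ones. Let $v$ have equality $e$, symbol $f$, and children $v_1,\dots,v_n$ whose subterms have weights $p_1,\dots,p_n$. Then

$$c_v=\min\Big(\{\mu(e^+): v\text{ is pending}\}\ \cup\ \{\tilde f(p_1,\dots,p_{i-1},c_{v_i},p_{i+1},\dots,p_n):1\le i\le n\}\Big).\tag{1}$$

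Here $\min\emptyset=\infty$, and $\tilde f$ has value $\infty$ if one of its arguments is $\infty$. We write $c(t)$ for the number at the root.

**Lemma 4.** *The initial table can be built in time $O(|t|)$. In any table, $c(t)$ is the least weight of $t^u$ over pending nodes $u$. If $c(t)<\infty$, the following* extraction *takes time $O(|t^u|)$: find a pending $u$ with $w(t^u)=c(t)$, write $t^u$, and update the table so that $u$ is no longer pending.*

*Proof.* One backward pass through the prefix order finds the active nodes, the weights and the numbers (1), in constant time per node.

By A2, a minimum taken in one argument of $\tilde f$ can be moved outside $\tilde f$. Hence, by induction from the leaves, $c_v$ is the least weight of the subterm of $t^u$ at $v$, over pending nodes $u$ at or below $v$. At the root this is the second assertion.

To find $u$, start at the root and choose an entry attaining the minimum in (1). Stop if it is $\mu(e^+)$, and otherwise continue at the corresponding child. Write $t^u$ by copying $t$ outside the subterm at $u$ and inserting $B(e^+)$. Finally remove $u$ from the pending set and recompute (1) from $u$ up to the root; no other number changes. The path to $u$ and all copied nodes are present in $t^u$, so the time is $O(|t^u|)$. □

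The enumeration keeps a stack of pointers to tables.

1. Build the table of $t_1$, push it if $c(t_1)\le l$, and print $t_1$.
2. While the stack is nonempty, pop the table of a term $t$, extract a variant $t'=t^u$, and build the table of $t'$. Push each of these two tables whose number $c$ is at most $l$, and print $t'$.

By Lemma 4, every round prints a light term $t'$ of value $b$ and takes time $O(|t'|)$. Step 1 takes time $O(|t_1|)$.

No term is repeated. Otherwise, consider the first repetition. By Lemma 3, both printings of the repeated term come from the same pair $(t,u)$. But until then $t$ has been printed once, so it has only one table, and $u$ is extracted from that table at most once.

Since $A^E_{\mathcal K,l}$ is finite, the algorithm stops. At that moment every printed term $t$ has $c(t)>l$, so all its light variants have been printed. By Lemma 3 and induction on the sum of ranks, every light term of value $b$ has been printed. Together with Lemma 2, this proves Theorem 1. □

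## 4 Synthesis from several examples

For a nonempty set $Q$ of examples with the same number $k$ of inputs, let $A^Q_{\mathcal K,l}$ be the set of light terms satisfying all of them. The product construction of [2] reduces this case to the previous one.

**Theorem 5.** *Fix $\Sigma$ and $w$ as in Section 2. Given $\mathcal K$, $Q$ and $l>0$, one can print every term of $A^Q_{\mathcal K,l}$ exactly once, with setup time $O(|\mathcal K|^{|Q|}\log l)$ and step time $O(|t_i|)$. If $l\le|\mathcal K|^{|Q|}$, the setup time is $O(|\mathcal K|^{|Q|})$.*

*Proof.* Let $q=|Q|$. Let $\mathcal K^q$ consist of the equalities between $q$-tuples which belong to $\mathcal K$ in every coordinate. There are at most $|\mathcal K|^q$ of them. Combine the examples coordinatewise into a single example. A term satisfies it in $\mathcal K^q$ exactly when it satisfies all of $Q$ in $\mathcal K$.

We obtain $\mathcal K^{j+1}$ from $\mathcal K^j$ and $\mathcal K$ by inspecting all pairs of equalities. At each stage we number consecutively the tuples occurring in the equalities or in the combined example. A stage takes time $O(|\mathcal K|^{j+1})$, so the total is $O(|\mathcal K|^q)$. (If $|\mathcal K|=1$, then $q$ is bounded by a constant.)

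The proof of Theorem 1 uses $|\mathcal K|$ only to bound, up to a constant factor, the number of equalities including the $k$ added ones. It therefore applies with $|\mathcal K|^q$ in this role. □

Theorem 5 of [2] is printed without $\log l$ in either bound, although its reduction to Theorem 1 of [2] yields this factor in both. We obtain the printed step time for all $l$, and the printed setup time for $l\le|\mathcal K|^{|Q|}$. For larger $l$ our setup bound keeps the logarithm.

## 5 Example and remarks

We have not run computer experiments, but the example of [2] is easy to follow by hand. The domain is $\{0,1,2,3\}$, with the constant $z=0$, the successor $s$ and addition, defined when the result is at most $3$. The weight counts functional symbols, $E=(\langle1,2\rangle,3)$ and $l=2$. With one choice of ties the lists are as follows, where we show the left side of each equality and, in brackets, its number $\mu$.

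| List | Members |
|---|---|
| $L_0$ | $z$ [1] |
| $L_1$ | $x_1$ [0], $s(0)$ [2], $0+1$ [2], $1+0$ [2] |
| $L_2$ | $x_2$ [0], $s(1)$ [1], $1+1$ [1], $2+0$ [2], $0+2$ [2] |
| $L_3$ | $s(2)$ [1], $1+2$ [1], $2+1$ [1] |

Draw an arrow from each term to its light variants. Starting from $t_1=s(x_2)$, we reach each of the nine terms of $A^E_{\mathcal K,2}$ once:

$$\begin{array}{ccccc}
s(x_2)&\to&s(s(x_1))&\to&s(x_1+x_1)\\
\downarrow\\
x_1+x_2&\to&x_1+s(x_1)&\to&x_1+(x_1+x_1)\\
\downarrow\\
x_2+x_1&\to&s(x_1)+x_1&\to&(x_1+x_1)+x_1
\end{array}$$

**The successor rule of [2].** That rule compares an alternative with the actual weights of its siblings, although the right siblings are about to be reset. Read literally, it can miss terms. Take $\mathcal K=\{z=0,\ g(0,0)=1\}$, $E=(\langle0\rangle,1)$ and $l=2$, with the weight counting functional symbols. The rule passes from $g(x_1,x_1)$ to $g(x_1,z)$ and stops, missing $g(z,x_1)$. It can be repaired by computing the admissible weights as if everything to the right were minimal, and then resetting all of it. In our proof the issue does not arise, because a variant changes only one subterm.

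**Lightest terms first.** Replace the stack by a balanced search tree with one bucket for each value $c(t)\le l$, and always take a table of least key. Each new key is at least the key just removed, by Lemma 4 and the inequality $w(t)\le w(t^u)$. The terms then appear in order of nondecreasing weight, with step time $O(|t_i|+\log l)$.

**Memory.** The stack may hold many tables, whereas the algorithm of [2] keeps only the current term. The theorems, here and in [2], concern time only.
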